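# Statistical analysis of implicit stochastic gradient descent for generalized linear models of growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Toulis, Rennie and Airoldi (2014) gave a common formula for the limiting variance of explicit and implicit stochastic gradient descent (SGD) in generalized linear models (GLMs). Their theorem holds the dimension $p$ fixed and makes assumptions on the iterates. We prove that, for implicit SGD after $n$ observations, the formula holds in operator norm whenever $p=o(n)$. Our conditions concern only the model, the features, the starting point and the learning rate, and they allow normal, logistic and Poisson regression. With learning rate $\alpha/n$ and smallest curvature $\lambda$ at the truth, the error is $O((p/n)^\nu)$ for every $\nu\le1$ with $0<\nu<2\alpha\lambda-1$. Neither the range $p=o(n)$ nor the exponent $\min\{1,2\alpha\lambda-1\}$ can be improved. In contrast, explicit SGD with the same learning rate can violate the formula when $p$ is of order $\log^2n$. We find the exact threshold in a normal model.

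## 1. Introduction

Stochastic gradient descent applies the recursion of Robbins & Monro (1951) to the score of a statistical model (Sakrison, 1965). At step $n$, the estimate of $\theta^*\in\mathbb R^p$ moves by a learning rate $a_n$ times the score of one new observation. The *explicit* procedure evaluates this score at the old estimate, and the *implicit* procedure evaluates it at the new one.

Consider a GLM with dispersion $\psi$ and Fisher information $\mathcal I(\theta^*)$. Put $H=\psi\mathcal I(\theta^*)$, and let $\lambda$ be the smallest eigenvalue of $H$. Theorem 4.2 of Toulis et al. (2014) states that, if $na_n\to\alpha$ and $2\alpha\lambda>1$, both procedures satisfy

$$n\operatorname{Var}(\theta_n)\to\Sigma:=\alpha^2\psi(2\alpha H-I)^{-1}H. \tag{1}$$

Here $p$ is fixed, and several remainders that depend on the iterates are assumed to be summable.

For explicit updates, this covariance goes back to Sacks (1958) and Fabian (1968). For implicit updates, Toulis & Airoldi (2017) extended (1) beyond GLMs under Lipschitz and strong convexity conditions. Lee et al. (2022) proved asymptotic normality for smooth, strongly convex problems. Asi & Duchi (2019) proved stability, and normality of the averaged iterates under local conditions. These limit theorems all keep $p$ fixed.

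Quantitative results mostly concern explicit recursions. Kong & Srikant (2026) and Zhang & Xie (2026) give finite-sample Gaussian approximations, the latter with sharp rates in $n$ for fixed dimension. Agrawalla et al. (2023) and Sheshukova et al. (2025) track the dimension for least squares. Ben Arous et al. (2022) and Collins-Woodfin et al. (2023) derive scaling limits of summary statistics for steps of order $1/p$.

However, we know of no result that gives (1) for a nonlinear GLM throughout the range $p=o(n)$. The obstacle is that linearizing the estimator leaves a remainder of order $p/n$, which exceeds the standard deviation once $p\gg\sqrt n$. This quadratic barrier is familiar for offline estimators (Portnoy, 1988), where the expansion of Lin et al. (2024) reaches $p\ll n^{2/3}$. Our contributions are as follows.

(i) For implicit SGD we prove $\|n\operatorname{Var}(\theta_n)-\Sigma\|\le C(p/n)^\nu$ for all $n\ge p$, with $C$ independent of $n$ and $p$ (Theorem 3.2). We need no global strong convexity, Lipschitz gradient, projection or warm start.

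(ii) We deduce that linear functionals, centered at their means, are asymptotically normal when $p=o(n)$. We also identify the leading term of the bias when $\alpha\lambda>1$ (Corollary 3.2).

(iii) We show that the range and the exponent in (i) are optimal, and that the explicit procedure does not satisfy (i) (Propositions 4.1 and 4.2).

The lemmas are proved after the conclusion.

## 2. Preliminaries

The observations $(x_n,y_n)$ are independent copies of $(x,y)$, where $x\in\mathbb R^p$ and

$$y\mid x\sim\exp\Big(\frac{\eta^*y-b(\eta^*)}{\psi}\Big)c(y,\psi),\qquad \eta^*=x^\top\theta^*.$$

The natural parameter space is $\mathbb R$, and $h=b'$ is the transfer function. Write $\epsilon=y-h(\eta^*)$. We use the standard facts

$$\mathbb E(\epsilon\mid x)=0,\qquad \operatorname{Var}(\epsilon\mid x)=\psi h'(\eta^*),\qquad H=\mathbb E[h'(\eta^*)xx^\top],$$

and $\inf h\le y\le\sup h$ almost surely. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices.

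### 2.1. Online learning with explicit and implicit updates

**Definition 2.1.** From a deterministic $\theta_0$, the explicit and implicit estimators are

$$\theta_n^{\rm sgd}=\theta_{n-1}^{\rm sgd}+a_n\big(y_n-h(x_n^\top\theta_{n-1}^{\rm sgd})\big)x_n,$$

$$\theta_n=\theta_{n-1}+a_n\big(y_n-h(x_n^\top\theta_n)\big)x_n=:T_n(\theta_{n-1}).$$

Quantities without a superscript refer to the implicit procedure.

### 2.2. Derivatives of the implicit update

Consider one update $T$ with data $(x,y)$ and rate $a$, applied to $\theta=\theta^*+\delta$. By Lemma 3.1 of Toulis et al. (2014), $T(\theta)=\theta+\xi x$, where $\xi$ is the unique solution of

$$\xi=a(y-h(\eta)),\qquad \eta=x^\top\theta+\xi\|x\|^2,$$

and $h(\eta)$ lies between $h(x^\top\theta)$ and $y$. Let $\xi^*$ be the value of $\xi$ at $\theta=\theta^*$. Define the loss, its Moreau envelope and the half-deviance by

$$L(\theta)=b(x^\top\theta)-yx^\top\theta,\qquad M(\theta)=\min_\vartheta\Big\{L(\vartheta)+\frac{\|\vartheta-\theta\|^2}{2a}\Big\},$$

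$$D=L(\theta^*)-\inf_t\{b(t)-yt\}.$$

The function $M$ is convex, and the minimum defining it is attained at $T(\theta)$.

**Proposition 2.1.** *Let $\gamma=ah'(\eta)/(1+ah'(\eta)\|x\|^2)$, so that $0\le\gamma\|x\|^2\le1$.*

*(a) The map $T$ is smooth, with*

$$J:=T'(\theta)=I-\gamma xx^\top,\qquad T''(\theta)[v,v]=-\gamma\frac{h''(\eta)}{h'(\eta)}(x^\top Jv)^2x.$$

*In particular, $\|Jv\|\le\|v\|$ and $|x^\top Jv|\le|x^\top v|$.*

*(b) For some $\bar\gamma$ with $0\le\bar\gamma\|x\|^2\le1$, we have $T(\theta)-\theta^*=(I-\bar\gamma xx^\top)\delta+\xi^*x$.*

*(c) We have $\|T(\theta)-\theta^*\|^2-\|\delta\|^2\le2a(L(\theta^*)-M(\theta))\le2aD$.*

*Proof.* For (a), apply the implicit function theorem to $T+a(h(x^\top T)-y)x=\theta$ and differentiate twice. Integrating $J$ from $\theta^*$ to $\theta$ gives (b). Part (c) is the usual proximal inequality (Asi & Duchi, 2019, Lemma 3.3): the objective defining $M$ is $1/a$-strongly convex, and we compare its value at $\theta^*$ with its minimum. □

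## 3. Statistical analysis

Let $\delta_n=\theta_n-\theta^*$, $\mathbf b_n=\mathbb E\delta_n$ and $V_n=\operatorname{Var}(\theta_n)$. The first $k$ observations generate $\mathcal F_k$, and $\mathbb E_k$ is conditional expectation given $\mathcal F_k$.

**Assumption 3.1.** *There are constants $K\ge1$, $\nu\in(0,1]$ and $(K_q)_{q\ge1}$ such that:*

*(a) $0<a_n\le K/n$ and $|na_n-\alpha|\le K(p/n)^\nu$ for all $n$.*

*(b) $\psi$ and $h'(0)$ lie in $[1/K,K]$, and*

$$|h''|\le Kh',\qquad|h'''|\le Kh',\qquad Kh'\ge\min\{1,\ h-\inf h,\ \sup h-h\}.$$

*(c) $\|\theta^*\|,\|\theta_0\|\le K$. For all unit vectors $u$ and all $q\ge1$,*

$$\mathbb E\exp\big((x^\top u)^2/K^2\big)\le2,\qquad\mathbb E\Big(\frac p{1+\|x\|^2}\Big)^q\le K_q.$$

*(d) $2\alpha\lambda\ge1+\nu+1/K$.*

Part (a) includes $a_n=\alpha/(n+\beta)$ for fixed $\beta\ge0$. For $\nu<1$ it includes every schedule of Toulis et al. (2014), since these satisfy $na_n=\alpha+O(n^{-1}\log n)$. Part (b) holds for normal, logistic and Poisson regression. Its first inequality is the self-concordance condition of Bach (2010).

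Part (c) allows dependent coordinates and an intercept. Its last condition is automatic for bounded $p$. It also holds whenever $P(\|x\|^2<cp)$ decays faster than every power of $p$ for some $c>0$, as for Gaussian features with well-conditioned covariance. Part (d) quantifies the condition $2\alpha\lambda>1$ in (1).

Constants $c,C>0$ depend only on $K,\nu,(K_q)$ and on the moment orders or exponents in use. They never depend on $n$ or $p$. The assumption places $\alpha$, $\lambda$ and $\|H\|$ in $[c,C]$. Comparing eigenvalues gives $\psi H^{-1}\preceq\Sigma\preceq CI$.

Write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$, and $Y=O_*(s)$ if $\|Y\|_q\le C_qs$ for every $q$. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation. The letter $G$ denotes a nonnegative $O_*(1)$ variable that may change from line to line. Set

$$\tau_k=k+p,\qquad\kappa_k=\frac p{\tau_k},\qquad\omega_k=\log\Big(e+\frac pk\Big),\qquad\rho=\frac{1+\nu}2+\frac1{4K},$$

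$$\phi_{k,n}=\Big(\frac{\tau_k}{\tau_n}\Big)^\rho,\qquad Q_{k,n}=\prod_{j=k+1}^n(I+a_jH)^{-1}.$$

Comparison with integrals gives, for $0<\sigma'<\sigma$,

$$\sum_{j\le n}\Big(\frac{\tau_j}{\tau_n}\Big)^\sigma\frac{\kappa_j^{\sigma'}}{\tau_j}\le C\kappa_n^{\sigma'},\qquad\sum_{j>k}\frac{\kappa_j^\sigma}{\tau_j}\le C\kappa_k^\sigma. \tag{2}$$

For $j>p$ we have $|a_j\tau_j-\alpha|\le C\kappa_j^\nu$, and $\alpha\lambda\ge\rho+1/(4K)$. Hence $(1+a_j\lambda)^{-1}\le\exp\{(-\rho+C\kappa_j^\nu)/\tau_j\}$. This inequality is trivial for $j\le p$, so

$$\|Q_{k,n}\|\le C\phi_{k,n}. \tag{3}$$

The first lemma describes a single update.

**Lemma 3.1.** *Under Assumption 3.1, take $a=a_k$ in Section 2.2. The following hold uniformly over deterministic $\delta$ and unit vectors $u,v$.*

*(a) The variables $x^\top u$, $\|x\|^2/p$, $\epsilon$ and $h'(\eta^*)e^{K|x^\top u|}$ are $O_*(1)$, and $P(D>\psi t)\le2e^{-t}$.*

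*(b) We have $\xi^*=O_*(\omega_k/p)$ and $\gamma(x^\top u)^2=O_*(1/p)$. Moreover,*

$$u^\top(I-J)v=O_*(1/p),\qquad(I-J)v=O_*(p^{-1/2}),$$

$$\xi x^\top u=O_*\Big(\frac{\omega_k+\|\delta\|}p\Big),\qquad\xi x=O_*\Big(\frac{\omega_k+\|\delta\|}{\sqrt p}\Big).$$

*(c) Let $k>p$ and $\|\delta\|\le1$, and put $z=x^\top\delta$ and $s=\|\delta\|+\sqrt{\kappa_k}$. With derivatives evaluated at $\eta^*$,*

$$\xi/a=\epsilon(1-ah'\|x\|^2)-h'z-\tfrac12h''z^2+O_*(s^3),$$

$$\gamma/a=h'+h''z+O_*(s^2).$$

The second lemma controls the map $F_{k,n}=T_n\circ\dots\circ T_{k+1}$ and its first two derivatives. Define the weight

$$W_k(\theta)=\big(1+\|\theta-\theta^*\|^2/\kappa_k\big)e^{\|\theta-\theta^*\|}.$$

**Lemma 3.2.** *Under Assumption 3.1, for all $q\ge1$, $0\le k\le n$, $\theta\in\mathbb R^p$ and unit $v$,*

$$\|W_n(F_{k,n}(\theta))\|_q\le CW_k(\theta)^C, \tag{4}$$

$$\|F_{k,n}'(\theta)v\|_q\le CW_k(\theta)^C\phi_{k,n}, \tag{5}$$

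$$\mathbb E\|F_{k,n}''(\theta)[v,v]\|\le CW_k(\theta)^C\phi_{k,n}. \tag{6}$$

Along the actual iterates, write $\Delta_k=\theta_k-\theta_{k-1}$, $J_k=T_k'(\theta_{k-1})$ and $z_k=x_k^\top\delta_{k-1}$. Let $h_k',h_k''$ be the derivatives of $h$ at $x_k^\top\theta^*$.

**Corollary 3.1.** *We have $W_k(\theta_k)=O_*(1)$, and thus $\delta_k=O_*(\sqrt{\kappa_k})$. For $k>p$ and $\mathcal F_{k-1}$-measurable unit vectors $u,v$,*

$$u^\top\Delta_k=a_k\big[\epsilon_k(1-a_kh_k'\|x_k\|^2)-h_k'z_k-\tfrac12h_k''z_k^2\big]x_k^\top u+O_*(\kappa_k^{3/2}/\tau_k), \tag{7}$$

$$u^\top(I-J_k)v=a_k(h_k'+h_k''z_k)(x_k^\top u)(x_k^\top v)+O_*(\kappa_k/\tau_k), \tag{8}$$

$$\|\Delta_k\|+\|(I-J_k)v\|=O_*(\sqrt p/\tau_k). \tag{9}$$

*Proof.* The first claim is (4) started at time zero. On the event $\|\delta_{k-1}\|\le1$, condition on $\mathcal F_{k-1}$ and use Lemma 3.1(c).

On the complement, use Lemma 3.1(a,b). The left sides and the main terms of (7) and (8) are $O_*(1/p)$, and the left side of (9) is $O_*(p^{-1/2})$. The indicator of this event is at most $\|\delta_{k-1}\|^6=O_*(\kappa_k^3)$. Since $p=\kappa_k\tau_k$, its contribution fits within the stated bounds. □

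### 3.1. Asymptotic bias

**Theorem 3.1.** *Under Assumption 3.1, for all $n\ge p$,*

$$\mathbb E\|\theta_n-\theta^*\|^2\le Cp/n,\qquad\|\mathbf b_n\|\le C(p/n)^{(1+\nu)/2}.$$

*Proof.* The first bound is in Corollary 3.1. Take expectations in (7) for every deterministic $u$. Replacing $I-a_kH$ by $(I+a_kH)^{-1}$ costs $O(a_k^2\sqrt{\kappa_k})$. For $k>p$ we therefore have

$$\mathbf b_k=(I+a_kH)^{-1}\mathbf b_{k-1}-\frac{a_k}2\mathbb E[h_k''z_k^2x_k]+O(\kappa_k^{3/2}/\tau_k). \tag{10}$$

Testing against unit vectors shows that the expectation in (10) is $O(\kappa_k)$. Since $\|\mathbf b_p\|\le C$ and $\rho>(1+\nu)/2$, (2) and (3) give

$$\|\mathbf b_n\|\le C\phi_{p,n}+C\sum_{k\le n}\phi_{k,n}\frac{\kappa_k^{(1+\nu)/2}}{\tau_k}\le C\kappa_n^{(1+\nu)/2}.\qquad□$$

### 3.2. Asymptotic variance

Our main result compares $\theta_n$ with the sum of independent vectors

$$Z_n=\sum_{k=p+1}^na_k\epsilon_kQ_{k,n}x_k.$$

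**Theorem 3.2.** *Under Assumption 3.1, for all $n\ge p\ge1$,*

$$\big\|nV_n-\alpha^2\psi^2\big(2\alpha\psi\mathcal I(\theta^*)-I\big)^{-1}\mathcal I(\theta^*)\big\|\le C(p/n)^\nu, \tag{11}$$

$$n\|\operatorname{Var}(\theta_n-Z_n)\|\le C(p/n)^\nu. \tag{12}$$

To pass the quadratic barrier, we expand the conditional mean of the final estimate one observation at a time. The predictable part of each expansion contributes only to the bias, so it drops out of the variance. The use of derivatives of such backward conditional means comes from the weak error analysis of Talay & Tubaro (1990). What we need in addition is that their bounds are free of the dimension.

Fix $n$ and a unit vector $u$, and define

$$f_k(\theta)=\mathbb E[u^\top F_{k,n}(\theta)],\qquad g_k=\nabla f_k(\theta_{k-1}).$$

Since $F_{k,n}$ is smooth and 1-Lipschitz, we may differentiate once under the expectation. By (5) and $W_k\le2W_{k-1}$, we have $g_k=O_*(\phi_{k,n})$. Next, polarize (6) and integrate along a segment, on which $W_k$ is largest at an endpoint. This gives

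$$\sup_{0\le t\le1}\|\nabla f_k(\theta_{k-1}+t\Delta_k)-g_k\|\le G\phi_{k,n}\|\Delta_k\|. \tag{13}$$

**Lemma 3.3.** *Under Assumption 3.1, for $p<k\le n$,*

$$\|g_k-Q_{k,n}u\|_2\le C\phi_{k,n}\sqrt{\kappa_k},\qquad\|\mathbb Eg_k-Q_{k,n}u\|\le C\phi_{k,n}\kappa_k^\nu.$$

*Proof of Theorem 3.2.* We have $f_k(\theta_k)=\mathbb E_k[u^\top\theta_n]$. Thus $u^\top(\theta_n-\mathbb E\theta_n)$ is the sum of the orthogonal martingale differences

$$d_k=f_k(\theta_k)-\mathbb E_{k-1}f_k(\theta_k).$$

By (13),

$$f_k(\theta_k)=f_k(\theta_{k-1})+g_k^\top\Delta_k+R_k,\qquad|R_k|\le G\phi_{k,n}\|\Delta_k\|^2. \tag{14}$$

Both $f_k(\theta_{k-1})$ and $g_k$ are $\mathcal F_{k-1}$-measurable.

*The first $p$ observations.* For $k\le p$, (14) and Lemma 3.1(b) give $d_k=O_*(\phi_{k,n}\omega_k^2/p)$. Also $\phi_{k,n}\le(2\kappa_n)^\rho$ and $\sum_{k\le p}\omega_k^4\le Cp$. Hence

$$\sum_{k\le p}\mathbb Ed_k^2\le C\kappa_n^{2\rho}/p\le C\kappa_n^\nu/n. \tag{15}$$

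*The later observations.* For $k>p$, (7), (9) and (14) give

$$d_k=a_k\epsilon_kx_k^\top g_k-a_kg_k^\top(h_k'x_kx_k^\top-H)\delta_{k-1}+O_*(\phi_{k,n}\kappa_k/\tau_k).$$

The first term is $O_*(\phi_{k,n}/\tau_k)$ and the second is $O_*(\phi_{k,n}\sqrt{\kappa_k}/\tau_k)$. They are orthogonal, because $\epsilon_k$ has mean zero given $x_k$ and $\mathcal F_{k-1}$. Therefore

$$\mathbb Ed_k^2=a_k^2\psi\,\mathbb E[g_k^\top Hg_k]+O(\phi_{k,n}^2\kappa_k/\tau_k^2).$$

Expand the quadratic form around $Q_{k,n}u$. The second bound of Lemma 3.3 controls the linear term, and the first controls the quadratic term. We obtain

$$\mathbb Ed_k^2=a_k^2\psi\,u^\top Q_{k,n}HQ_{k,n}u+O(\phi_{k,n}^2\kappa_k^\nu/\tau_k^2).$$

The expansion of $d_k$ and the first bound of Lemma 3.3 also give

$$\mathbb E\big(d_k-a_k\epsilon_kx_k^\top Q_{k,n}u\big)^2\le C\phi_{k,n}^2\kappa_k/\tau_k^2.$$

Because $2\rho>1+\nu$, (2) yields

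$$\sum_{k\le n}\frac{\phi_{k,n}^2\kappa_k^\nu}{\tau_k^2}=\frac1p\sum_{k\le n}\frac{\phi_{k,n}^2\kappa_k^{1+\nu}}{\tau_k}\le\frac{C\kappa_n^\nu}n. \tag{16}$$

Sum over $k$, add (15), and take the supremum over $u$. This proves (12), and shows that $\|V_n-B_n\|\le C\kappa_n^\nu/n$, where $B_n=\operatorname{Var}(Z_n)$.

*The limit of $B_n$.* We have $B_p=0$ and

$$B_k=(I+a_kH)^{-2}B_{k-1}+a_k^2\psi H.$$

For $k>p$,

$$(I+a_kH)^{-2}\frac\Sigma{k-1}+a_k^2\psi H-\frac\Sigma k=\frac{(I-2\alpha H)\Sigma+\alpha^2\psi H}{k^2}+O(\kappa_k^\nu/\tau_k^2).$$

The numerator vanishes by the definition of $\Sigma$. By (3) and (16),

$$\|B_n-\Sigma/n\|\le C\phi_{p,n}^2/p+C\kappa_n^\nu/n\le C\kappa_n^\nu/n.$$

This proves (11). □

**Corollary 3.2.** *Consider a sequence of problems satisfying Assumption 3.1 with common constants, and suppose $p/n\to0$.*

*(a) For any deterministic unit vectors $u=u_n$,*

$$\frac{\sqrt n\,u^\top(\theta_n-\mathbb E\theta_n)}{\sqrt{u^\top\Sigma u}}\Rightarrow\mathcal N(0,1).$$

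*(b) If $\nu=1$, put $\mathbf m=\mathbb E[h''(\eta^*)(x^\top\Sigma x)x]$. Then*

$$\mathbf b_n=-\frac\alpha{2n}(\alpha H-I)^{-1}\mathbf m+O\big((p/n)^{1+1/(8K)}\big).$$

*Proof.* (a) By (2), $\sum_k\phi_{k,n}^2/\tau_k^2\le C/n$. Also $\phi_{k,n}/\tau_k\le n^{-(1+\nu)/2}$. The third absolute moments of the summands of $u^\top Z_n$ therefore add up to $O(n^{-(3+\nu)/2})$. Since $\|nB_n-\Sigma\|\to0$ and $\Sigma\succeq cI$, Lyapunov's theorem applies to $u^\top Z_n$. Now use (12).

(b) We have $\|\mathbf m\|\le Cp$ and

$$\mathbb E[z_k^2\mid x_k]=x_k^\top V_{k-1}x_k+(x_k^\top\mathbf b_{k-1})^2.$$

Theorems 3.1 and 3.2 give $\mathbb E[h_k''z_k^2x_k]=\mathbf m/k+O(\kappa_k^2)$. Hence (10) becomes

$$\mathbf b_k=(I+a_kH)^{-1}\mathbf b_{k-1}-\frac{\alpha\mathbf m}{2k^2}+O(\kappa_k^{3/2}/\tau_k).$$

Substitution shows that the claimed leading term satisfies the same recursion, with an error of the same order. The two differ by $O(1)$ at $k=p$. Apply (3), and (2) with $\sigma=\rho$ and $\sigma'=1+1/(8K)$. □

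### 3.3. Stability

Lemma 3.2 rests on the following bound. It controls both the size of an iterate and the time that the procedure spends away from $\theta^*$.

**Lemma 3.4.** *Under Assumption 3.1, start the implicit procedure from any $\theta$ at any time $k\ge0$. For every $t>0$ and $n\ge k$,*

$$\mathbb E\exp\Big\{t\|\delta_n\|+t\sum_{j=k+1}^n\frac{\min\{\|\delta_{j-1}\|^2,1\}}{\tau_j}\Big\}\le C_te^{C_t\|\theta-\theta^*\|}.$$

The stability lemma of Toulis et al. (2014) concerns a linearized recursion for the mean. Lemma 3.4 concerns the nonlinear iterates. Its constants do not depend on $p$, even though $a_1\|x_1\|^2$ is typically of order $p$.

## 4. Examples

Two models show how far Theorem 3.2 can be pushed. Throughout this section $a_n=\alpha/n$ with $\alpha>1/2$, and constants may depend on $\alpha$.

### 4.1. Poisson model

Suppose Assumption 3.1 holds with $\nu=1$ and the first feature is an intercept. Since $h''=h'$, the first coordinate of $\mathbf m$ is $\operatorname{tr}(\Sigma H)\ge p$. Corollary 3.2(b) shows that $\|\mathbf b_n\|$ has exact order $p/n$. Thus, for $\sqrt n\ll p\ll n$, the variance formula holds although the bias dominates the standard deviation in some direction.

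For the explicit procedure, the formula fails even with a single parameter.

**Proposition 4.1.** *In the Poisson model with $p=1$, $x=1$ and $\theta_0=\theta^*=0$, we have $V_n^{\rm sgd}\ge n^{-o(1)}$.*

*Proof.* Let $E_m$ be the event that $y_1=m$, $y_2=0$ and $\sum_{k=3}^ny_k/k\le2\log n$. Markov's inequality gives $P(E_m)\ge e^{-2}/(2\,m!)$. On $E_m$,

$$\theta_2^{\rm sgd}=t_m:=\alpha(m-1)-\tfrac\alpha2e^{\alpha(m-1)}.$$

Take $m=1+\lceil(2/\alpha)\log\log n\rceil$. For large $n$, both $-t_m$ and $t_m-t_{m+1}$ exceed $c\log^2n$.

On $E_m\cup E_{m+1}$, the iterates at times $2,\dots,n$ are at most $\theta_2^{\rm sgd}+2\alpha\log n\le0$. Step $k\ge3$ therefore moves down by at most $\alpha/k$, and $|\theta_n^{\rm sgd}-\theta_2^{\rm sgd}|\le2\alpha\log n$. The ranges of $\theta_n^{\rm sgd}$ on the two events are then separated by at least 2. Hence

$$V_n^{\rm sgd}\ge\min\{P(E_m),P(E_{m+1})\}=n^{-o(1)}.\qquad□$$

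### 4.2. Multivariate normal model

Let $x$ be uniform on $\{-1,1\}^p$, and let $y\mid x\sim\mathcal N(x^\top\theta^*,1)$. Then $H=I$ and $\Sigma=s_\alpha I$, where $s_\alpha=\alpha^2/(2\alpha-1)$.

**Proposition 4.2.**

*(a) Let $2\le p\le n$, and let $e_1$ be the first coordinate vector. For at least one of the starting points $\theta^*$ and $\theta^*+e_1$,*

$$\|nV_n-\Sigma\|\ge c(p/n)^{2\alpha-1}.$$

*(b) If $\alpha>2$ and $\theta_0=\theta^*$, then $\|nV_n-\Sigma\|\ge cp/n$ whenever $p/n$ is small enough.*

*(c) Let $\theta_0=\theta^*$, $p=p_n$ and $c_*=\big((2\alpha-1)/(\pi\alpha)\big)^2$. If $\limsup p/\log^2n<c_*$, then $\|nV_n^{\rm sgd}-\Sigma\|\to0$. If $\liminf p/\log^2n>c_*$, then every eigenvalue of $nV_n^{\rm sgd}$ tends to infinity.*

*Proof.* Both procedures have the form

$$\delta_k=(I-c_kx_kx_k^\top)\delta_{k-1}+c_k\epsilon_kx_k,$$

with $c_k=\alpha/(k+\alpha p)$ in the implicit case and $c_k=\alpha/k$ in the explicit case. Starting from $\theta^*$, the variance is $v_kI$, where $v_0=0$ and

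$$v_k=(1-2c_k+pc_k^2)v_{k-1}+c_k^2. \tag{17}$$

(a) Use $\operatorname{tr}V_n=\mathbb E\|\delta_n\|^2-\|\mathbb E\delta_n\|^2$. The traces for the two starting points differ by

$$\prod_{k\le n}(1-2c_k+pc_k^2)-\prod_{k\le n}(1-c_k)^2\ge(p-1)\Big(\sum_{k\le n}c_k^2\Big)\prod_{k\le n}(1-c_k)^2.$$

Here $c_k\le1/2$, the sum $\sum_{k\le n}c_k^2$ has order $1/p$, and $\sum_{k\le n}c_k\le\alpha\log(1+n/(\alpha p))$. The difference is thus at least $c(p/n)^{2\alpha}$. Multiplying by $n/p$ and using the triangle inequality gives the claim.

(b) Put $t_k=k+\alpha p$ and $z=s_\alpha(\alpha^2p-2\alpha+1)/(2\alpha-2)$. Expansion shows that $s_\alpha/t_k+z/t_k^2$ satisfies (17) up to $O(p^2/t_k^4)$, with initial error $O(1/p)$. An error at time $k$ is multiplied by at most $C(t_k/t_n)^{2\alpha}$. Since $2\alpha>3$, the total error is $O(p^2/n^3)$. Therefore

$$nv_n-s_\alpha=-s_\alpha\frac{\alpha(\alpha-2)p+2\alpha-1}{(2\alpha-2)n}+O(p^2/n^2).$$

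(c) Put $w=\alpha\sqrt p$ and $u_j=2\alpha j/(j^2+w^2)\le p^{-1/2}$. Then

$$v_n=\sum_{k\le n}\frac{\alpha^2}{k^2}P_{k,n},\qquad P_{k,n}=\prod_{j=k+1}^n\Big(1+\frac{w^2}{j^2}\Big)(1-u_j).$$

Euler's product and an integral comparison give

$$\prod_{j\ge1}\Big(1+\frac{w^2}{j^2}\Big)=\frac{\sinh\pi w}{\pi w},\qquad\sum_{j=k+1}^nu_j=\alpha\log\frac{n^2+w^2}{k^2+w^2}+O(1).$$

Below the threshold, $e^{\pi w}\le n^{2\alpha-1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. For $k\le n^{\varepsilon/(4\alpha)}$,

$$P_{k,n}\le Ce^{\pi w}\big((k+w)/n\big)^{2\alpha}\le Cn^{-1-\varepsilon/2}.$$

For larger $k$, $P_{k,n}=(1+o(1))(k/n)^{2\alpha}$ uniformly, because $p/k\to0$. Summing gives $nv_n\to s_\alpha$.

Above the threshold, $v_n$ is nondecreasing in $p$, so we may assume $p\sim c'\log^2n$ with $c'>c_*$. Since $\sum_ju_j^2\le C$, the same two formulas give

$$nv_n\ge\alpha^2nP_{1,n}=n^{\pi\alpha\sqrt{c'}+1-2\alpha+o(1)}\to\infty.\qquad□$$

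Parts (a) and (b) show that $p=o(n)$ is necessary in general, and that neither restriction on the exponent, $1$ or $2\alpha\lambda-1$, can be raised. Part (c) concerns the untuned rate $\alpha/n$. In this example, the rate $\alpha/(n+\alpha p)$ repairs the explicit procedure, and the implicit update makes exactly that adjustment by itself.

## 5. Conclusion

The variance formula of Toulis et al. (2014) describes implicit SGD in every direction as soon as the sample size is large relative to the dimension. When $\alpha\lambda>1$, the error has the optimal order $p/n$. The agreement between explicit and implicit updates is much more fragile: it can fail in a scalar Poisson model, and at $p$ of order $\log^2n$ in a normal model. We have not treated the endpoint exponent $\nu=2\alpha\lambda-1$, heavy-tailed features, or learning rates $n^{-c}$ with $c<1$.

The remaining proofs appear in logical order. Only the last uses Corollary 3.1 and Theorem 3.1.

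## Proof for Lemma 3.1

(a) The bounds on $x^\top u$ and $\|x\|^2/p$ follow from Assumption 3.1(c) and Minkowski's inequality. The condition $|h''|\le Kh'$ gives

$$e^{-K|t|}\le h'(\eta+t)/h'(\eta)\le e^{K|t|}. \tag{18}$$

Sub-Gaussian variables have all exponential moments, so $h'(\eta^*)e^{K|x^\top u|}=O_*(1)$. Next,

$$\log\mathbb E[e^{t\epsilon}\mid x]=\frac{b(\eta^*+t\psi)-b(\eta^*)-t\psi h(\eta^*)}\psi\le\tfrac12\psi t^2h'(\eta^*)e^{K\psi|t|}.$$

Taking $t=\pm(1+h'(\eta^*))^{-1/2}$ shows that $\epsilon=O_*(1)$.

Given $x$, the variable $D/\psi$ is the Cramér transform of the law of $y$, evaluated at $y$. The set where this transform exceeds $t$ consists of at most two half-lines. Each has probability at most $e^{-t}$ by Chernoff's bound.

(b) Since $\gamma\|x\|^2\le1$,

$$\gamma(x^\top u)^2\le\frac{1+(x^\top u)^2}{1+\|x\|^2}=O_*(1/p).$$

The same holds for $\bar\gamma$. The bounds on $I-J$ follow from Cauchy–Schwarz and $\|(I-J)v\|^2\le\gamma(x^\top v)^2$. As $\xi x=\xi^*x-\bar\gamma xx^\top\delta$, it remains only to bound $\xi^*$.

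By symmetry, suppose $\epsilon>0$. Put $d=\xi^*\|x\|^2$ and $R(t)=y-h(\eta^*+t)$. Then $d=a\|x\|^2R(d)$, and $0\le R\le\epsilon$ on $[0,d]$. On this interval, $\sup h-h(\eta^*+t)\ge R(t)$, and

$$h(\eta^*+t)-\inf h\ge h(\eta^*)-h(\eta^*-1)\ge\mu:=K^{-1}e^{-K(|\eta^*|+1)}.$$

Assumption 3.1(b) gives

$$-R'\ge K^{-1}\min\{\mu,R\}\ge R/G_0,\qquad G_0=K(1+\epsilon/\mu)=O_*(1).$$

Thus $de^{d/G_0}\le a\|x\|^2\epsilon\le Gp/k$, and

$$d\le1+G_0\log(1+Gp/k)=O_*(\omega_k).$$

Also $\xi^*\le K\epsilon$. Hence $\xi^*=(\xi^*+d)/(1+\|x\|^2)=O_*(\omega_k/p)$.

(c) Let $\eta_0=\eta^*+z$. By (a) and (18), $y-h(\eta_0)=O_*(1)$. It follows that $\xi=O_*(a)$ and $\eta-\eta_0=O_*(\kappa_k)$.

Between $\eta^*$ and $\eta_0$, (18) bounds $h'$ by $G$. Between $\eta_0$ and $\eta$, integrating $|h''|\le Kh'$ gives

$$h'\le h'(\eta_0)+K|h(\eta)-h(\eta_0)|\le h'(\eta_0)+K|y-h(\eta_0)|\le G.$$

So $h'$, $|h''|$ and $|h'''|$ are bounded by $G$ on both intervals. A first Taylor expansion gives $\xi/a=\epsilon+O_*(s)$, whence

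$$\eta-\eta^*=z+a\epsilon\|x\|^2+O_*(s^3).$$

Now expand $\xi/a=y-h(\eta)$ to second order around $\eta^*$, and $\gamma/a=h'(\eta)+O_*(\kappa_k)$ to first order. □

## Proof for Lemma 3.4

Let $N_j=(1+\|\delta_j\|^2)^{1/2}$ and $m_j=\min\{\|\delta_j\|^2,1\}$. We claim that there is $c_0\in(0,1]$, independent of $t$, such that

$$\mathbb E_{j-1}e^{t(N_j-N_{j-1})}\le\exp\Big\{-\frac{c_0tm_{j-1}}{\tau_j}+\frac{C_t\omega_j^2\kappa_j}{\tau_j}\Big\}. \tag{19}$$

Since $\sum_{j\ge1}\omega_j^2\kappa_j/\tau_j\le C$, iterating (19) with $t/c_0$ in place of $t$ proves the lemma.

Condition on $\mathcal F_{j-1}$, and write $\theta,\delta,N,m$ for the values at time $j-1$. Put $a=a_j$. Concavity of the square root gives

$$N_j-N\le\frac{\|\delta_j\|^2-\|\delta\|^2}{2N}. \tag{20}$$

Choose $\Lambda_t\ge1$ so that $a_j\ge\alpha/(2\tau_j)$ and $4t\psi a_j\le1$ whenever $j>\Lambda_tp$.

*Early steps, $j\le\Lambda_tp$.* Let $A=|\xi^*|\|x\|$. Proposition 2.1(b) gives $N_j-N\le A$ and

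$$\|\delta_j\|^2-\|\delta\|^2\le2|\xi^*||x^\top\delta|+A^2.$$

By (20) and Lemma 3.1(b), $(N_j-N)_+=O_*(\omega_j^2/p)$. Proposition 2.1(c), applied at $\theta^*$, gives $A^2\le2KD$. Thus $\mathbb Ee^{2tA}\le C_t$, and

$$\mathbb Ee^{t(N_j-N)}\le1+t\,\mathbb E[(N_j-N)_+e^{tA}]\le1+C_t\omega_j^2/p.$$

Because $\kappa_j\ge1/(1+\Lambda_t)$, this implies (19) after enlarging $C_t$.

*Later steps, $j>\Lambda_tp$.* Let $\bar\theta=\theta^*+\delta/N$, which lies within distance one of $\theta^*$. By convexity of $M$ and $M(\theta^*)\le L(\theta^*)$,

$$\frac{L(\theta^*)-M(\theta)}N\le X:=L(\theta^*)-M(\bar\theta).$$

Thus $N_j-N\le aX$, by (20) and Proposition 2.1(c). We have $L(\theta^*)-L(\bar\theta)\le X\le D$, so $X=O_*(1)$. Convexity of $L$ also gives

$$X\le L(\theta^*)-L(\bar\theta)+\tfrac a2\|\nabla L(\bar\theta)\|^2,$$

and the last term has mean at most $Cap$.

Let $u$ be a unit vector parallel to $\delta$. By (18),

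$$\mathbb E[L(\bar\theta)-L(\theta^*)]\ge\frac{\|\delta\|^2}{2N^2}\,\mathbb E\big[h'(\eta^*)e^{-K|x^\top u|}(x^\top u)^2\big]\ge cm.$$

For the last inequality, Cauchy–Schwarz bounds the expectation below by $\lambda^2/\mathbb E[h'(\eta^*)e^{K|x^\top u|}(x^\top u)^2]\ge c$. Hence $\mathbb EX\le-cm+Cap$. Finally, $\mathbb Ee^{2taD}\le3$, so

$$\mathbb Ee^{taX}\le1+ta\,\mathbb EX+t^2a^2\,\mathbb E[X^2e^{taD}]\le1-ctam+C_ta^2p.$$

This gives (19). □

## Proof for Lemma 3.2

In this proof the iterates start from $\theta$ at time $k$. It suffices to treat integer $q$.

*A comparison inequality.* Fix a small $r\in(0,1/2]$, which may depend on $q$. Call step $j$ *good* if $\|\delta_{j-1}\|\le r$ and $\kappa_j\le r^2$. Let $\chi_j$ indicate that it is not good, and put $S_n=\sum_{j=k+1}^n\chi_j/\tau_j$. Then

$$S_n\le\log(r^{-2})+r^{-2}\sum_{j=k+1}^n\frac{\min\{\|\delta_{j-1}\|^2,1\}}{\tau_j}.$$

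Lemma 3.4 gives $\mathbb Ee^{BS_n}\le CW_k(\theta)^C$ for each fixed $B>0$.

Suppose that $Y_j,U_j$ are nonnegative, $Y_j$ is adapted, $Y_k$ is deterministic, and

$$\mathbb E_{j-1}Y_j\le\Big(1-\frac\sigma{\tau_j}+\frac{B\chi_j}{\tau_j}\Big)Y_{j-1}+\frac{U_j}{\tau_j}. \tag{21}$$

Since $S_j$ is $\mathcal F_{j-1}$-measurable,

$$\mathbb E[Y_je^{-BS_j}]\le e^{-\sigma/\tau_j}\mathbb E[Y_{j-1}e^{-BS_{j-1}}]+\mathbb EU_j/\tau_j.$$

Iteration and Cauchy–Schwarz give

$$\big(\mathbb EY_n^{1/2}\big)^2\le CW_k(\theta)^C\Big[\Big(\frac{\tau_k}{\tau_n}\Big)^\sigma Y_k+\sum_{j=k+1}^n\Big(\frac{\tau_j}{\tau_n}\Big)^\sigma\frac{\mathbb EU_j}{\tau_j}\Big]. \tag{22}$$

We apply this three times. Within a step, write $a=a_j$, $\kappa=\kappa_j$ and $\delta=\delta_{j-1}$. At a good step, $j>p$ and $ap\le C\kappa\le Cr^2$. Lemma 3.1(c) gives, conditionally, $\xi=O_*(a)$ and $\gamma=O_*(a)$, together with

$$\mathbb E_{j-1}[\xi x]=-aH\delta+O\big(a(\|\delta\|^2+\kappa)\big),\qquad\mathbb E_{j-1}[\gamma xx^\top]\succeq a(\lambda-Cr)I.$$

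The constants multiplying $r$ below do not depend on $r$. Since $a\tau_j\lambda\ge\rho+1/(4K)-Cr^{2\nu}$, we can choose $r$ so that

$$a(\lambda-Cr)\ge\rho/\tau_j\quad\text{at every good step.} \tag{23}$$

*Proof of (4).* First let $k\ge p$, and take $Y_j=\|\delta_j\|^{2q}$. Set

$$\Gamma=\|\delta_j\|^2-\|\delta\|^2=2\xi x^\top\delta+\xi^2\|x\|^2.$$

At a good step,

$$\mathbb E_{j-1}\Gamma\le-2a(\lambda-Cr)\|\delta\|^2+Ca\kappa.$$

For $i\ge2$,

$$\mathbb E_{j-1}|\Gamma|^i\le Ca^i(\|\delta\|+\kappa)^i\le Ca\kappa^{i/2}(\|\delta\|+\sqrt\kappa)^i.$$

Expand $(\|\delta\|^2+\Gamma)^q$. Each term containing $\kappa$ is $a$ times a monomial of degree $2q$ in $(\|\delta\|,\sqrt\kappa)$. Young's inequality bounds it by $a(rY_{j-1}+C_r\kappa^q)$. By (23),

$$\mathbb E_{j-1}Y_j\le(1-2q\rho/\tau_j)Y_{j-1}+C\kappa^q/\tau_j.$$

At any other step, $\|\delta_j\|^2\le\|\delta\|^2+2aD$ gives

$$\mathbb E_{j-1}Y_j\le Y_{j-1}+Ca(1+Y_{j-1}).$$

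Here $a\le2K/\tau_j$ and $1\le r^{-2q}(Y_{j-1}+\kappa^q)$. Thus (21) holds with $\sigma=2q\rho>q$ and $U_j=C\kappa_j^q$. By (22) and (2),

$$\mathbb E\|\delta_n\|^q\le CW_k(\theta)^C\kappa_n^{q/2}.$$

Together with Lemma 3.4 and Hölder's inequality, this proves (4) for $k\ge p$. For $n\le p$ we have $\kappa_n\ge1/2$, so (4) follows directly from Lemma 3.4. For $k<p<n$, condition at time $p$ and combine the two cases.

*Proof of (5).* Let $v_j=F_{k,j}'(\theta)v=J_jv_{j-1}$, and let $\hat v$ be the direction of $v_{j-1}$. Then

$$\|v_j\|^2=(1-\Gamma)\|v_{j-1}\|^2,\qquad\Gamma=\gamma(2-\gamma\|x\|^2)(x^\top\hat v)^2\in[0,1].$$

At a good step, $\mathbb E_{j-1}\Gamma\ge2a(\lambda-Cr)$ and $\mathbb E_{j-1}\Gamma^2\le Car$. Use $(1-\Gamma)^q\le1-q\Gamma+q^2\Gamma^2$ at good steps, and $\|v_j\|\le\|v_{j-1}\|$ otherwise. Then $Y_j=\|v_j\|^{2q}$ satisfies (21) with $\sigma=2q\rho$ and $U_j=0$. Now (22) gives (5).

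*Proof of (6).* Let $w_j=F_{k,j}''(\theta)[v,v]$, so that $w_k=0$. The chain rule and Proposition 2.1(a) give

$$w_j=w_{j-1}-\gamma(z+e)x,\qquad z=x^\top w_{j-1},\quad|e|\le K(x^\top v_{j-1})^2.$$

With $Y_j=\|w_j\|^2$,

$$Y_j=Y_{j-1}-2\gamma z(z+e)+\gamma^2\|x\|^2(z+e)^2. \tag{24}$$

At a good step,

$$\mathbb E_{j-1}[\gamma|ze|]\le Ca\|w_{j-1}\|\|v_{j-1}\|^2\le Ca\big(rY_{j-1}+r^{-1}\|v_{j-1}\|^4\big).$$

The last term of (24) has conditional mean at most $Ca\kappa(Y_{j-1}+\|v_{j-1}\|^4)$. By (23),

$$\mathbb E_{j-1}Y_j\le(1-2\rho/\tau_j)Y_{j-1}+C\|v_{j-1}\|^4/\tau_j.$$

At any other step, use $\gamma\|x\|^2\le1$ in (24) to get $Y_j\le Y_{j-1}+\gamma(e^2-z^2)$. Lemma 3.1(b) then gives

$$\mathbb E_{j-1}Y_j\le Y_{j-1}+C\|v_{j-1}\|^4/p.$$

At such a step, either $\kappa>r^2$ or $\|\delta\|>r$. In both cases,

$$\frac1p=\frac1{\kappa\tau_j}\le\frac{CW_{j-1}(\theta_{j-1})}{\tau_j}.$$

So (21) holds with $\sigma=2\rho$ and $U_j=CW_{j-1}(\theta_{j-1})\|v_{j-1}\|^4$. By (4) and (5), $\mathbb EU_j\le CW_k(\theta)^C\phi_{k,j}^4$. Finally,

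$$\sum_{j=k+1}^n\frac{\phi_{j,n}^2\phi_{k,j}^4}{\tau_j}=\phi_{k,n}^2\sum_{j=k+1}^n\frac{\phi_{k,j}^2}{\tau_j}\le C\phi_{k,n}^2,$$

and (22) gives (6). □

## Proof for Lemma 3.3

By (9) and (13), $g_k-\nabla f_k(\theta_k)=O_*(\phi_{k,n}\kappa_k)$. It therefore suffices to prove both bounds for $\nabla f_k(\theta_k)$.

Let $v$ be an $\mathcal F_k$-measurable unit vector, and put $v_j=J_j\cdots J_{k+1}v$. Then $v_j=O_*(\phi_{k,j})$ by (5), and

$$v^\top\big(\nabla f_k(\theta_k)-Q_{k,n}u\big)=u^\top\mathbb E_k[v_n-Q_{k,n}v]. \tag{25}$$

With $\zeta_j=\big(J_j-(I+a_jH)^{-1}\big)v_{j-1}$, we have, for every $l\ge k$,

$$v_l-Q_{k,l}v=\sum_{j=k+1}^lQ_{j,l}\zeta_j. \tag{26}$$

Define the linear map $\mathcal T[\delta]=\mathbb E[h''(\eta^*)(x^\top\delta)xx^\top]$, which satisfies $\|\mathcal T[\delta]\|\le C\|\delta\|$. From (9), and from (8) tested against arbitrary $\mathcal F_{j-1}$-measurable directions,

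$$\zeta_j=O_*(\phi_{k,j}\sqrt p/\tau_j),$$

$$\mathbb E_{j-1}\zeta_j=-a_j\mathcal T[\delta_{j-1}]v_{j-1}+O_*(\phi_{k,j}\kappa_j/\tau_j).$$

Split (26) into conditional means and martingale differences. Using (2) and (3),

$$\|v_l-Q_{k,l}v\|_2\le C\phi_{k,l}\Big[\sum_{j>k}\frac{\sqrt{\kappa_j}}{\tau_j}+\Big(\sum_{j>k}\frac p{\tau_j^2}\Big)^{1/2}\Big]\le C\phi_{k,l}\sqrt{\kappa_k}. \tag{27}$$

Choose $v$ in the direction of $\nabla f_k(\theta_k)-Q_{k,n}u$. Then (25) and (27) give the first bound.

For the second, let $v$ be deterministic. By (27), Cauchy–Schwarz and the linearity of $\mathcal T$,

$$\mathbb E\big[\mathcal T[\delta_{j-1}]v_{j-1}\big]=\mathcal T[\mathbf b_{j-1}]Q_{k,j-1}v+O\big(\phi_{k,j}\sqrt{\kappa_j\kappa_k}\big).$$

Theorem 3.1 gives $\|\mathbf b_{j-1}\|\le C\kappa_j^\nu$. Taking expectations in (26), we obtain

$$\|\mathbb Ev_n-Q_{k,n}v\|\le C\phi_{k,n}\sum_{j>k}\frac{\kappa_j^\nu+\sqrt{\kappa_j\kappa_k}}{\tau_j}\le C\phi_{k,n}\kappa_k^\nu.$$

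Take expectations in (25), and then the supremum over $v$. □
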